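# A Short Proof of the Trade-off between Universality and Label Efficiency in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-trained representation should serve many tasks (*universality*) and need few labels for each (*label efficiency*). Shi et al. (2023) established a trade-off between these goals for contrastive learning with linear probing on linear data. We give a short proof of their result. One conditional expectation determines the optimal representation, and one elementary inequality, applied to each labeled example in turn, controls the prediction risk. The risk bound has half the original leading constant and no remainder term. We also find the feature weights that the original statement leaves undetermined: on an even mixture of $T$ tasks, shared features have squared weight $1$ and private features have squared weight $1/T$.

## 1 Introduction

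In contrastive learning with linear probing, a representation is trained on unlabeled data and then frozen, and a linear predictor is fitted on it from a few labels. Shi et al. (2023) asked what happens when the unlabeled data become more diverse. Their main result, Propositions 2.3 and 2.4 of their paper, treats tasks with shared and private features. Pre-training on all tasks keeps every invariant feature but shrinks the private ones, which weakens the guarantee for each task. Pre-training on one task gives a better guarantee there and loses the private features of the others.

The original proof, the only one we know, has two parts. The first removes the spurious features by Jensen's inequality, passes to a diagonal matrix, equalizes its entries in pairs, and applies Jensen's inequality again across tasks. The second quotes a Rademacher generalization bound and estimates the complexity through sub-exponential norms, Bernstein's inequality and a tail integral.

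We replace the first part by one identity. The contrastive score is a bilinear form $z^\top Gz^+$ in the hidden features of two views. If $z_S$ and $z_P$ are the shared and private features, then
$$\mathbb E\big[z^\top Gz^+\,\big|\,\|z_S\|,\|z_P\|\big]=\alpha\|z_S\|^2+\beta\|z_P\|^2,$$
where $\alpha$ and $\beta$ are averages of diagonal entries of $G$. The right side is the score of another feasible representation, which by convexity is at least as good. This also removes the entries of $G$ that couple different blocks, which the rotations within blocks used in the original proof do not address.

For the second part, a second moment replaces all the tail estimates. We prove the required generalization bound directly, quoting only McDiarmid's inequality.

This paper contributes the following.

- A short proof of the trade-off, with a sharper bound (Section 2.2). The whole proof is in Appendices B.1 and B.2.
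- The exact feature weights for all block sizes. Shi et al. found them when the shared and private blocks have equal size.
- Short proofs of the two preliminary theorems of Shi et al. (Section 2.1). The trade-off does not depend on them.

Some conventions are implicit in the original statements. We state them where they are used, and Appendices A.1 and B.4 give examples explaining the main ones.

**Related Work on Optimal Contrastive Representations.** Arora et al. (2019), Saunshi et al. (2022) and Shi et al. (2023) all apply Jensen's inequality to a contrastive loss. Wang & Isola (2020) and von Kügelgen et al. (2021) study when optimal representations are invariant to augmentation. Nguyen et al. (2026) use convexity in a Gram matrix to derive symmetries of optimal class means. Our step is the classical Rao–Blackwell argument, and the saving comes from the choice of what to condition on.

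**Related Work on Generalization of Linear Predictors.** Bounds like our Lemma B.2, including the second-moment estimate, are standard (Bartlett & Mendelson, 2002). Replacing one example at a time is how the contraction principle is proved (Ledoux & Talagrand, 1991; Meir & Zhang, 2003; Maurer, 2016). We merge that step with the usual ghost-sample step, so no Rademacher variables are needed.

## 2 Theoretical Analysis

The models in this section are those of Shi et al. (2023), and statements 2.1–2.4 keep their numbering.

**Contrastive Learning.** Given a positive pair $(x,x^+)$ and a negative example $x^-$, a representation $\phi$ with values in $\mathbb R^k$ has loss
$$\mathcal L(\phi)=\mathbb E\,\ell\big(\phi(x)^\top(\phi(x^+)-\phi(x^-))\big).\tag{1}$$
We call the argument of $\ell$ the *score*. A representation is *optimal* if it minimizes the loss over a given class $\Phi$.

**Hidden Representation Data Model.** An input is $x=g(z)$, where $z=[z_R;z_U]\in\mathcal Z\subseteq\mathbb R^d$. The invariant features $z_R$ and the spurious features $z_U$ are independent. The view $x^+=g(z^+)$ keeps $z_R$ and resamples $z_U$, while $x^-=g(z^-)$ resamples both.

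### 2.1 Which Features Does an Optimal Representation Keep?

**The Linear Loss Gives PCA.** For square-integrable $\phi$, put $\phi_{z_R}=\mathbb E[\phi(x)\mid z_R]$ and $\phi_0=\mathbb E\phi(x)$.

**Theorem 2.1.** *For $\ell(t)=-t$ we have $\mathcal L(\phi)=-\mathbb E\|\phi_{z_R}-\phi_0\|^2$. For linear $\phi$, this is the PCA objective on $\bar x=\mathbb E[x\mid z_R]$.*

**Invariant and Spurious Features.** The next theorem uses three assumptions.

- **(A1)** $z_R$ is a measurable function of $x$ and is not almost surely constant.
- **(A2)** $\Phi$ consists of the maps with $\|\phi(x)\|\equiv B_r$ for which $\phi\circ g$ is Lipschitz on each cell of some finite measurable partition of $\mathcal Z$.
- **(A3)** $\ell$ is convex, strictly decreasing and bounded below.

The dimension $k$ may be fixed, or it may be *free*, meaning that $\Phi$ includes all finite $k$. The original proof of part (2) below takes $k$ free, since it appends coordinates.

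A function of $z$ is *independent* of some coordinates if it almost surely equals a function of the others. The map $\phi$ *encodes* $z_i$ unless $\phi\circ g$ is independent of $z_i$ while $g$ is not. Let $p_i=\Pr[z_{R\setminus\{i\}}=z^-_{R\setminus\{i\}},\ z_i\ne z_i^-]$.

**Theorem 2.2.** *Under (A1)–(A3), every optimal $\phi^*$ has the following properties.*

1. *$\phi^*\circ g$ is independent of $z_U$, whether $k$ is fixed or free.*
2. *Let $k$ be free and $i\in R$. There is $B_i$ such that $\phi^*$ encodes $z_i$ whenever $B_r\ge B_i$. For finite $\mathcal Z$, the threshold can be taken to be a decreasing function of $p_i$. The same holds for fixed $k\ge2$ if $z_R$ is discrete or $p_i>0$.*

### 2.2 The Trade-off on Linear Data

There are $T$ tasks. The set $R$ is the disjoint union of a shared block $S$ of size $s$ and private blocks $P_1,\dots,P_T$ of size $r-s$. We take $0<s<r$; if a block is empty, its terms are simply omitted. Put $R_t=S\cup P_t$.

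In task $\mathcal D_t$, the coordinates in $R_t\cup U$ are independent standard Gaussians and the others are zero. The input is $x=Mz$ with $M$ orthogonal, and the label is $y=(u_t^*)^\top z_{R_t}$. Let $v_{t,1}$ and $v_{t,2}$ be the squared norms of the parts of $u_t^*$ on $S$ and on $P_t$.

**Pre-training.** With $k\ge|R|$, the class is
$$\Phi=\{x\mapsto Wx:\ W\in\mathbb R^{k\times d},\ \|W\|\le1,\ \|W\|_F^2\le r\}.$$
In this model $\phi(x^-)$ in (1) is replaced by its mean, which is zero. Thus $\mathcal L(\phi)=\mathbb E\,\ell(\phi(x)^\top\phi(x^+))$. The function $\ell$ is convex and decreasing. It suffices that it be convex, non-increasing and not constant on $[0,\infty)$.

**Prediction.** Let $B_{\phi,t}$ be the least norm of a vector $u$ with $y=u^\top\phi(x)$ on $\mathcal D_t$. Let $\hat u$ be any empirical risk minimizer over $\|u\|\le B_{\phi,t}$, based on $m$ independent examples from $\mathcal D_t$. The prediction loss $\ell_c$ is $L$-Lipschitz in its first argument and takes values in an interval of length $c$. Write
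$$\mathcal E_t(\hat u)=\mathbb E_{\mathcal D_t}\big[\ell_c(\hat u^\top\phi(x),y)-\ell_c(y,y)\big].$$
Shi et al. state only the Lipschitz condition, but the generalization bound they invoke presupposes a loss bounded by $1$ with $\ell_c(y,y)=0$. In that case $c\le2$ and $\mathcal E_t$ is the risk itself.

Below, $(e_j)_{j\in R}$ is the standard basis of $\mathbb R^{R}$, and $Q$ is a $k\times|R|$ matrix with orthonormal columns.

**Proposition 2.3.** *For the even mixture of all $T$ tasks, there is $\alpha\in[0,1]$ such that, with $\beta=\min\big(1,\frac{r-\alpha s}{T(r-s)}\big)$, the map*
$$\phi^*(Mz)=Q\Big(\sqrt\alpha\sum_{j\in S}z_je_j+\sqrt\beta\sum_{j\in R\setminus S}z_je_j\Big)$$
*is optimal for every $Q$. If $\ell$ is strictly convex, every optimal representation has this form on each task, with $Q$ allowed to depend on the task. For these representations and each $t$, with probability at least $1-\delta$,*
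$$\mathcal E_t(\hat u)\le 2L\sqrt{\frac1m\Big(\frac{v_{t,1}}\alpha+\frac{v_{t,2}}\beta\Big)\big(s\alpha+(r-s)\beta\big)}+c\sqrt{\frac{2\ln(1/\delta)}m}.$$

**Proposition 2.4.** *For pre-training on $\mathcal D_t$ alone, the optimal representations are exactly the maps $\phi_t^*(Mz)=Q\sum_{j\in R_t}z_je_j$. With probability at least $1-\delta$,*
$$\mathcal E_t(\hat u)\le2L\sqrt{\frac rm}\,\|u_t^*\|+c\sqrt{\frac{2\ln(1/\delta)}m}.$$
*For $i\ne t$, no linear predictor on $\phi_t^*$ has risk below $\inf_u\mathbb E_{\mathcal D_i}\ell_c(u^\top z_S,y)$ on $\mathcal D_i$.*

These bounds imply the original ones, which have $4L$ in place of $2L$, the confidence term $8\sqrt{2\ln(4/\delta)/m}$, and an additional remainder in Proposition 2.3.

**The Exact Weights.** As in the original, the bound in Proposition 2.3 is meaningful only for positive weights. The following addition shows that they are always positive and do not depend on $\ell$.

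**Proposition 2.5.** *In Proposition 2.3, necessarily $\alpha=1$ and $\beta=1/T$.*

So $\phi^*$ serves every task, with leading term
$$2L\sqrt{\frac{(v_{t,1}+Tv_{t,2})\,(s+(r-s)/T)}m}.$$
For $r=2s$ and $v_{t,1}=v_{t,2}$, this is $(T+1)/(2\sqrt T)$ times the leading term for $\phi_t^*$. In exchange for its better bound, $\phi_t^*$ sees only $z_S$ on the other tasks.

## 3 Conclusion and Future Work

The trade-off follows from a conditional expectation and a second-moment bound. Two questions remain.

1. Both here and in the original paper, label efficiency is compared through upper bounds. For which losses and noise models are there matching lower bounds?
2. Does a similar conditioning argument apply to nonlinear representations?

## References

- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
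- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.
- T. Nguyen, S. Aeron, D. R. Brown III and P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
- N. Saunshi, J. Ash, S. Goel, D. Misra, C. Zhang, S. Arora, S. Kakade and A. Krishnamurthy. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.
- Z. Shi, J. Chen, K. Li, J. Raghuram, X. Wu, Y. Liang and S. Jha. The trade-off between universality and label efficiency of representations from contrastive learning. *ICLR*, 2023. arXiv:2303.00106.
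- J. von Kügelgen, Y. Sharma, L. Gresele, W. Brendel, B. Schölkopf, M. Besserve and F. Locatello. Self-supervised learning with data augmentations provably isolates content from style. arXiv:2106.04619, 2021.
- T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

# Appendix

## A Proofs for Section 2.1

**Proof of Theorem 2.1.** The two views are independent given $z_R$, and $x^-$ is independent of $x$. So the mean score is $\mathbb E\|\phi_{z_R}\|^2-\|\phi_0\|^2=\mathbb E\|\phi_{z_R}-\phi_0\|^2$. For linear $\phi$ we have $\phi_{z_R}=\phi(\bar x)$. This is the computation of Shi et al., condensed. ∎

**Proof of Theorem 2.2.** Write $B=B_r$ and $\phi=\phi^*$. Shift $\ell$ so that $\inf\ell=0$; then $\ell>0$. Let $A=\{z_R\ne z_R^-\}$ and $p=\Pr[A^c]$.

Given $\varepsilon>0$, partition the values of $z_R$ into finitely many cells so that, with probability at most $\varepsilon$, the points $z_R,z_R^-$ are distinct and lie in the same cell. A fine grid on a large cube, together with the complement of the cube, does this.

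(1) For each cell $C$, draw an independent copy $\zeta_C$ of $z_U$, and set $\psi(x)=\phi(g([z_R;\zeta_C]))$ for $z_R\in C$. Then $\psi\in\Phi$. For points in different cells, its score has the conditional law of $B^2-\phi(x)^\top\phi(x^-)$. Its score is always nonnegative and vanishes on $A^c$. Averaging $\mathcal L(\phi)\le\mathcal L(\psi)$ over the $\zeta_C$ and letting $\varepsilon\to0$ gives
$$\mathcal L(\phi)\le p\,\ell(0)+\mathbb E\big[\ell(B^2-\phi(x)^\top\phi(x^-));A\big].$$
On $A^c$ the score of $\phi$ has mean zero, so Jensen's inequality gives
$$\mathcal L(\phi)\ge p\,\ell(0)+\mathbb E\big[\ell(\phi(x)^\top\phi(x^+)-\phi(x)^\top\phi(x^-));A\big].$$
Since $\phi(x)^\top\phi(x^+)\le B^2$ and $\ell$ is strictly decreasing, $\phi(x)=\phi(x^+)$ almost surely on $A$. By (A1), $\Pr[A\mid z,z^+]>0$, so this equality holds almost surely. Averaging over $z_U^+$ gives $\phi(x)=\phi_{z_R}$.

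(2) Let there be $\nu\ge2$ cells, and map them to $\nu$ equally spaced points on a circle of radius $B$. With $\kappa=1-\cos(2\pi/\nu)$, optimality gives
$$\mathcal L(\phi)\le(p+\varepsilon)\ell(0)+\ell(\kappa B^2).\tag{2}$$

Suppose $p_i>0$, and take $\varepsilon=p_i/2$. If $\phi\circ g$ is independent of $z_i$, then by part (1) it is a function of $z_{R\setminus\{i\}}$. Its score then vanishes with probability at least $p+p_i$, so $\mathcal L(\phi)\ge(p+p_i)\ell(0)$. This contradicts (2) once
$$B\ge B_i:=\sqrt{\ell^{-1}\big(p_i\ell(0)/3\big)/\kappa}.$$
For finite $\mathcal Z$, use singleton cells. Then $\kappa$ does not depend on $i$, and $B_i$ decreases in $p_i$.

If $p_i=0$ and $z_R$ is discrete, then $z_i$ is a function of $z_{R\setminus\{i\}}$. So $g$ is independent of $z_i$, and there is nothing to prove.

In the remaining case, $k$ is free and the set $N$ of non-atoms of $z_R$ has mass $q>0$. Here the claim holds because no optimum exists for large $B$. Suppose $\phi$ is optimal, and put $\mu=\mathbb E[\phi(x)\mid z_R\in N]$ and $\tau=B^2-\|\mu\|^2$. Compare $\phi$ with the map equal to $(\phi,0)$ off $N$ and to $(\mu,\sqrt\tau e_C)$ on $N\cap C$, where the $e_C$ are orthonormal. If at most one of $z_R,z_R^-$ is in $N$, Jensen's inequality shows that this change does not increase the expected loss. Letting $\varepsilon\to0$, optimality therefore gives
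$$\mathbb E[\ell(D)\mid z_R,z_R^-\in N]\le\ell(\tau),\qquad D=\tfrac12\|\phi(x)-\phi(x^-)\|^2.$$
Conditionally, $D$ has mean $\tau$ and has $0$ in its support. Equality thus holds in Jensen's inequality, and $\ell$ is affine on $[0,\tau]$. Since $\ell>0$, we get $\tau\le\tau_0:=\ell(0)/|\ell'_+(0)|$, where $\ell'_+$ is the right derivative. Hence $\mathcal L(\phi)\ge p\,\ell(0)+q^2\ell(\tau_0)$. This contradicts (2) for small $\varepsilon$ and large $B$. ∎

### A.1 The Role of the Output Dimension

Part (2) fails for fixed $k$ without the stated restrictions. Take $U=\emptyset$ and let $g$ be the identity.

For $k=1$ and $z$ uniform on $\{\pm1\}^2$, every balanced sign pattern is optimal, including $\phi=B_rz_1$.

For $k=2$, take $z$ uniform on $[0,2\pi]^2$ and $\ell(t)=e^{-t}$. If $\theta$ is the angle of $\phi$, the loss is proportional to $\mathbb E\exp(B_r^2\cos(\theta-\theta^-))$. This kernel has nonnegative Fourier coefficients, so every uniformly distributed angle is optimal, including $\theta=z_1$.

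Both optima ignore $z_2$ for every $B_r$.

## B Proofs and Further Analysis for Section 2.2

### B.1 Two Lemmas

We treat both kinds of pre-training together. Consider the even mixture of $n$ of the tasks, and let $P$ be the union of their private blocks. Put $Z=\|z_S\|^2$ and $Z'=\|z_P\|^2$, which are independent with laws $\chi^2_s$ and $\chi^2_{r-s}$. Define
$$\Lambda(\alpha,\beta)=\mathbb E\,\ell(\alpha Z+\beta Z'),\qquad \Delta=\{(\alpha,\beta)\in[0,1]^2:\ \alpha s+\beta n(r-s)\le r\}.$$
For $(\alpha,\beta)\in\Delta$, the map
$$\phi_{\alpha,\beta}(Mz)=Q\Big(\sqrt\alpha\sum_{j\in S}z_je_j+\sqrt\beta\sum_{j\in P}z_je_j\Big)$$
lies in $\Phi$ and has loss $\Lambda(\alpha,\beta)$.

**Lemma B.1.** *Let $\phi(x)=Wx$ lie in $\Phi$, and put $G=(WM)^\top WM$. Let $\alpha$ and $\beta$ be the averages of $G_{jj}$ over $S$ and over $P$. Then $(\alpha,\beta)\in\Delta$ and $\mathcal L(\phi)\ge\Lambda(\alpha,\beta)$.*

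*Proof.* The first claim follows from $0\preceq G\preceq I$ and $\operatorname{tr}G\le r$.

Condition on $(Z,Z')$. For $i\ne j$, changing the sign of coordinate $i$ in both views shows that $z_iz_j^+$ has mean zero. For $j\notin S\cup P$, changing the sign of $z_j^+$ alone shows the same for $z_jz_j^+$. For $j\in S\cup P$ we have $z_jz_j^+=z_j^2$. The law is unchanged by permuting a block or exchanging two tasks of the mixture, so $z_j^2$ has mean $Z/s$ on $S$ and $Z'/|P|$ on $P$. Hence
$$\mathbb E[z^\top Gz^+\mid Z,Z']=\alpha Z+\beta Z'.\tag{3}$$
The score of $\phi$ is $z^\top Gz^+$, so Jensen's inequality finishes the proof. ∎

The second lemma uses McDiarmid's (1989) inequality. Suppose $\Psi$ is a function of $m$ independent variables, and changing one of them changes $\Psi$ by at most $\gamma$. Then $\Psi\le\mathbb E\Psi+\gamma\sqrt{m\ln(1/\delta)/2}$ with probability at least $1-\delta$.

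**Lemma B.2.** *Let $h$ be a square-integrable random vector with the same law as $-h$. Let $y=u_0^\top h$ with $\|u_0\|\le B$. With probability at least $1-\delta$ over $m$ independent examples, every empirical risk minimizer $\hat u$ over $\|u\|\le B$ satisfies*
$$\mathbb E\big[\ell_c(\hat u^\top h,y)-\ell_c(y,y)\big]\le2LB\sqrt{\frac{\mathbb E\|h\|^2}m}+c\sqrt{\frac{2\ln(1/\delta)}m}.$$

*Proof.* Put $f(u,h)=\ell_c(u^\top h,y)-\ell_c(y,y)$ and $F(u)=\mathbb Ef(u,h)$. For a finite subset $K$ of the ball and any $H:K\to\mathbb R$, we claim that
$$\mathbb E\max_{u\in K}\big[H(u)+F(u)-f(u,h)\big]\le\mathbb E\max_{u\in K}\big[H(u)+2Lu^\top h\big].\tag{4}$$
Let $v=v(h)$ be the maximizer on the left, with ties broken in a fixed order. Let $v'$ be a copy of $v$ independent of $h$. Then $\mathbb EH(v)=\mathbb EH(v')$ and $\mathbb EF(v)=\mathbb Ef(v',h)$. So the left side equals
$$\mathbb E\Big[\tfrac{H(v)+H(v')}2+f(v',h)-f(v,h)\Big]\le\mathbb E\Big[\tfrac{H(v)+H(v')}2+L\,|(v-v')^\top h|\Big].$$
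Whichever sign $(v-v')^\top h$ has, the last integrand is at most
$$\tfrac12\max_{u\in K}[H(u)+2Lu^\top h]+\tfrac12\max_{u\in K}[H(u)-2Lu^\top h].$$
The symmetry of $h$ gives (4).

Apply (4) to $h_1,\dots,h_m$ in turn, each time conditioning on the other examples and collecting their terms in $H$. The $h_i$ are independent and centered, so
$$\mathbb E\max_{u\in K}\sum_i\big(F(u)-f(u,h_i)\big)\le2LB\,\mathbb E\Big\|\sum_ih_i\Big\|\le2LB\sqrt{m\,\mathbb E\|h\|^2}.$$
Let $K$ increase to a dense subset of the ball. By continuity in $u$ and monotone convergence,
$$\Psi:=\sup_{\|u\|\le B}\Big[F(u)-\frac1m\sum_if(u,h_i)\Big]\quad\text{satisfies}\quad\mathbb E\Psi\le2LB\sqrt{\frac{\mathbb E\|h\|^2}m}.$$
Finally, $\sum_if(\hat u,h_i)\le\sum_if(u_0,h_i)=0$, so $F(\hat u)\le\Psi$. Since $|f|\le c$, McDiarmid's inequality applies with $\gamma=2c/m$. ∎

### B.2 Proofs of Propositions 2.3 and 2.4

On $[0,\infty)$, the function $\ell$ is Lipschitz and non-increasing, and it is strictly decreasing near $0$. So $\Lambda$ is continuous and strictly decreasing in each variable. By Lemma B.1, the optimal loss is $\min_\Delta\Lambda$.

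**Proof of Proposition 2.3.** Take $n=T$, and let $(\alpha,\beta)$ minimize $\Lambda$ on $\Delta$. Then $\phi_{\alpha,\beta}$ is optimal. By monotonicity, $\beta$ is as large as $\Delta$ allows, which is the stated formula.

Suppose $\ell$ is strictly convex and $W$ is optimal. Its pair $(\alpha,\beta)$ from Lemma B.1 minimizes $\Lambda$, and equality in Jensen's inequality gives $z^\top Gz^+=\alpha Z+\beta Z'$ almost surely. Comparing coefficients on task $t$ shows that $G$ restricted to $S\cup P_t\cup U$ is $\operatorname{diag}(\alpha I,\beta I,0)$. This is the stated form on that task.

On $\mathcal D_t$, the vector $h=\phi^*(x)$ is symmetric and $\mathbb E\|h\|^2=s\alpha+(r-s)\beta$. Dividing the two parts of $u_t^*$ by $\sqrt\alpha$ and $\sqrt\beta$ and applying $Q$ gives an exact predictor. So $B_{\phi^*,t}^2\le v_{t,1}/\alpha+v_{t,2}/\beta$, and Lemma B.2 gives the bound. ∎

**Proof of Proposition 2.4.** Take $n=1$. Then $\Delta=[0,1]^2$ and the unique minimizer is $(1,1)$, so $\phi_{1,1}$ is optimal. Conversely, an optimal $W$ has $G_{jj}=1$ on $R_t$, and the trace bound forces $G_{jj}=0$ elsewhere. Since $G$ and $I-G$ are positive semidefinite, $G$ is the coordinate projection onto $R_t$, which is the stated form.

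Lemma B.2 applies with $\mathbb E\|h\|^2=r$ and $B_{\phi_t^*,t}\le\|u_t^*\|$. On any other task $z_{P_t}=0$, so every linear predictor on $\phi_t^*$ is a linear function of $z_S$. ∎

**Uneven Mixtures.** The appendix of Shi et al. also allows unequal task probabilities and block variances. For that setting, add the task index $t$ to the conditioning in (3). The conditional mean becomes $\alpha\|z_S\|^2+\alpha_t\|z_{P_t}\|^2$, where $\alpha_t$ is the average of $G_{jj}$ over $P_t$. This gives their reduction to the weights $\alpha,\alpha_1,\dots,\alpha_T$, and Lemma B.2 applies unchanged.

### B.3 The Exact Weights

**Proof of Proposition 2.5.** The case $T=1$ is Proposition 2.4, so let $T\ge2$. Put $X=Z+Z'/T$ and $w=-\ell'_+(X)$. The weight $w$ is bounded and nonnegative, and it is positive for small $X$.

Write $Z$ and $Z'/T$ as sums of squares of independent Gaussians. Take one term $\xi^2$ from the first sum and one term $\eta^2$ from the second. Let $a=\mathbb E[w\xi^2]$ and $b=\mathbb E[w\eta^2]>0$.

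The density of $(\xi,\eta)$ is proportional to $e^{-(\xi^2+T\eta^2)/2}$. Swapping $\xi$ and $\eta$ preserves $w$ and negates $\xi^2-\eta^2$. Of two swapped points, the one with $\xi^2>\eta^2$ has the larger density. Hence $a>b$.

By symmetry, $\mathbb E[wZ]=sa$ and $\mathbb E[wZ']=T(r-s)b$. The supporting line of $\ell$ at $X$ gives
$$\begin{aligned}\Lambda(\alpha,\beta)-\Lambda(1,1/T)&\ge\mathbb E[w(X-\alpha Z-\beta Z')]\\&=(a-b)s(1-\alpha)+b\big(r-\alpha s-\beta T(r-s)\big).\end{aligned}$$
Both terms are nonnegative on $\Delta$, and they vanish together only at $(1,1/T)$. ∎

### B.4 Why the Conventions Are Needed

**The Optimum Is Not Unique up to One Rotation.** Proposition 2.3 asserts that the displayed maps are optimal. For $T\ge2$ they are never the only optima. The map $Mz\mapsto(z_S,\ T^{-1/2}\sum_tz_{P_t})$, padded with zeros, lies in $\Phi$ and has score $Z+Z'/T$. It is therefore optimal, yet its rank is $r<|R|$. So the converse must let $Q$ depend on the task.

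The converse also fails for some losses that are not strictly convex. For $\ell(t)=-t$, the single-task map $\phi_1^*$ is optimal for the mixture too.

**The Prediction Loss Must Be Normalized.** Adding a constant to $\ell_c$ changes the risk but not $L$, so a bound must account for $\ell_c(y,y)$.

Boundedness cannot be dropped either. Let $\|u_t^*\|=1$ and $\ell_c(a,y)=L(|a-y|-1)_+$. With positive probability all $m$ labels lie in $[-1,1]$. Then $\hat u=0$ is an empirical risk minimizer, with risk $L\rho$, where $\rho=\mathbb E(|y|-1)_+>0$. Fix $m>16r/\rho^2$ and take $\delta$ below the probability of this event. For large $L$, the risk exceeds $4L\sqrt{r/m}+8\sqrt{2\ln(4/\delta)/m}$.
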